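# A Rank Dichotomy for Optimal Algorithms in the Inhomogeneous Spiked Wigner Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a low-rank spike, observed through Gaussian noise with a general variance profile, can be estimated efficiently whenever it can be estimated at all. For every rank $\kappa\ge2$ and a Gaussian signal, we construct profiles in which every row has the same signal-to-noise ratio and every entry is weak. Above a constant signal-to-noise ratio, their Bayes risk equals that of the homogeneous model. Yet, under subexponential hardness of Learning Parity with Noise, no efficient estimator improves on the zero matrix, even at signal-to-noise ratio $N^c$. A gap of the same size occurs for the spherical prior. In rank one, where the spherical prior is a random sign, we rule out such a gap: on every profile, a polynomial-time algorithm matches the Bayes risk once the noise variances are divided by $\log^4N$.

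## 1. Introduction

The algorithmic limits of low-rank estimation are usually read off from the state evolution of approximate message passing (AMP). Pak, Ko and Krzakala [PKK] developed this approach for noise whose variance is constant on a fixed number of blocks. They derived an AMP algorithm and a spectral method, and proposed the latter for general variance profiles. This raises a basic question. Take a prior for which the homogeneous problem has no hard phase. Is there an efficient algorithm that is optimal, or nearly so, for every profile?

We work with the finite-rank version of their model, as in [GKKZ, DK]. The signal $X\in\mathbb R^{N\times\kappa}$ has independent rows $x_i\sim\mathbb P_0$, with mean zero and identity covariance. For a variance profile $\Delta$, put $S_{ii'}=1/(N\Delta_{ii'})$. After dividing each entry by the standard deviation of its noise, the observation with variances $\Delta/\lambda$ is
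$$
Y_{ii'}=\sqrt{\lambda S_{ii'}}\,\langle x_i,x_{i'}\rangle+Z_{ii'},\tag{1.1}
$$
where $Z$ is a GOE matrix with off-diagonal variance one. We call $S$ the profile and allow it to have zero entries. The signal-to-noise ratio of [PKK] is $\lambda\|S\|_{op}$, and the homogeneous model is $S\equiv1/N$.

An estimator $\hat\Theta$ receives $S$ and $Y$. Its risk is
$$
\mathcal R(\hat\Theta)=N^{-2}\,\mathbb E\|XX^{\mathsf T}-\hat\Theta\|_F^2,
$$
and $\mathrm{MMSE}(S,\lambda)$ is the least possible risk. The zero estimator has risk $\kappa+o(1)$.

**We prove that the answer depends on the rank.**

- In every rank $\kappa\ge2$, Gaussian and spherical signals have a hard phase of polynomial width on some doubly stochastic profiles. The lower bound applies to all efficient estimators, by a reduction from Learning Parity with Noise (LPN).
- For the Gaussian prior, the Bayes risk on these profiles is that of the homogeneous model, where PCA is optimal. The hard phase is therefore invisible to the mean-field equations.
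- In rank one with the sign prior, a single polynomial-time algorithm is optimal on every profile, up to a factor $\log^4N$ in the signal-to-noise ratio. It needs no block structure, regularity or bound on the entries.

**Related work.** The information-theoretic limits of block profiles were found in [BR, GKKZ]. The spectral conjecture of [PKK] was proved in [MKK, BCSvH]. De and Kunisky [DK] proved low-degree lower bounds for detection below the spectral threshold, including for profiles without blocks. They suggested that the spectral method may remain optimal for quite general profiles. The optimality of AMP among low-degree polynomials is studied in [FJSW, Li]. Our lower bound concerns estimation far *above* the spectral threshold.

The classical reductions for spiked models start from planted clique and use signals of vanishing density [BeR, BBH]. Hardness results for matrix completion, such as [HMRW], let an adversary choose the matrix. Here the signal is drawn from a fixed prior, and only the profile is designed.

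Our construction borrows three ideas. Reflection ambiguities are classical in distance geometry and matrix completion [Sax, SC]. Spreading a rotation along a long path is the Mermin–Wagner argument [MW], used for synchronization in [AMMSS]. The passage from dense to sparse parities follows the approach of [BBTV].

In rank one, information percolation gives impossibility results on arbitrary graphs [AB, PW]. Efficient, nearly optimal algorithms are known on amenable graphs with side information [EM, E]. Our algorithm is an efficient converse to information percolation. It uses sums over paths and color coding [AYZ], as [HS] does for block models.

## 2. Main results

**A hard phase in rank two and higher.** An estimator is *efficient* if it is computed from $(S,Y)$ by randomized circuits of size polynomial in $N$. Real numbers are read and sampled to polynomially many bits, and we ignore the resulting negligible errors.

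An LPN sample with secret $s\in\mathbb F_2^r$ and bias $\beta$ is a pair $(a,y)$. Here $a$ is uniform in $\mathbb F_2^r$ and $y=(-1)^{\langle a,s\rangle}e$, where $e$ is an independent sign of mean $\beta$. In a null sample, $y$ is a uniform sign independent of $a$.

**Assumption 2.1.** There is $\beta\in(0,1)$ such that the following holds for every $C$. Circuits of size $2^{C\sqrt r}$, given $2^{C\sqrt r}$ samples, distinguish LPN samples with a uniform secret from null samples with advantage $o(1)$.

This is a usual subexponential form of the LPN assumption; see [YZ]. For comparison, the algorithm of [BKW] takes time $2^{\Theta(r/\log r)}$.

Write $\mu=(1-1/\lambda)_+$. In the homogeneous model with Gaussian prior, the MMSE tends to $\kappa(1-\mu^2)$ [LM], and PCA attains this value. When the profile is random, all risks below are averaged over it.

**Theorem 2.2 (Hardness on doubly stochastic profiles).** *Let $\kappa\ge2$. Let $\mathbb P_0$ be sub-Gaussian and $O(\kappa)$-invariant, with identity covariance and no atom at zero. There is $\lambda_*=\lambda_*(\mathbb P_0)>1$ with the following property. For every $\varepsilon\in(0,1)$ there are $c>0$ and, for all large $N$, a random block-constant profile $S$, samplable in polynomial time, such that:*

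1. *$S$ has at most $N^\varepsilon$ blocks, every row of $S$ sums to one, and $\max S_{ii'}\le N^{-1+\varepsilon}$.*
2. *For every fixed $\lambda\ge\lambda_*$,*
$$\limsup_{N\to\infty}\mathrm{MMSE}(S,\lambda)\le\kappa(1-\mu^2).$$
*For the Gaussian prior, the limit exists and equals $\kappa(1-\mu^2)$.*
3. *Under Assumption 2.1, for every sequence $\lambda=\lambda_N\le N^c$ and every efficient estimator,*
$$\liminf_{N\to\infty}\mathcal R(\hat\Theta)\ge\kappa .$$

A slight departure from equal row sums removes the constant $\lambda_*$.

**Theorem 2.3 (The whole Bayes curve).** *Let $w_N\in[1/2,\log N]$ tend to infinity, arbitrarily slowly. Allow at most $N^\varepsilon$ rows in Theorem 2.2 to sum to $2w_N$. Then $S$ can be chosen so that $\|S\|_{op}\to1$, part 2 holds for every fixed $\lambda>0$, and the other conclusions are unchanged.*

For the Gaussian prior, the statistical threshold is then exactly $\lambda=1$, while the computational threshold is at least $N^c$.

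**Remark 2.4.** Infinite variances are not essential. Replacing the zero entries of $S$ by $N^{-4}$ changes the law of $(X,Y)$ by $o(1)$ in total variation whenever $\lambda\le N$.

**A nearly optimal algorithm in rank one.** Let $\kappa=1$ and let the $x_i$ be uniform signs. Define
$$
R_{ii'}(S)=\mathbb E\big[\mathbb E[x_ix_{i'}\mid Y]^2\big],\qquad\text{where $Y$ is observed at }\lambda=1.
$$

**Theorem 2.5 (Every profile in rank one).** *There is a randomized polynomial-time algorithm with the following guarantee, for all large $N$ and every profile $S$. Given $S$ and an observation at $\lambda=\log^4N$, it returns a partition of $[N]$ and a vector $\hat x\in\{\pm1\}^N$. With probability at least $1-1/N$:*

1. *$\hat x_i\hat x_{i'}=x_ix_{i'}$ whenever $i,i'$ lie in the same part;*
2. *$R_{ii'}(S)\le3/\log N$ whenever they lie in different parts.*

*The estimator equal to $\hat x_i\hat x_{i'}$ within parts and to zero across parts has risk at most $\mathrm{MMSE}(S,1)+4/\log N$.*

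**Statistical to computational gaps.** Take $\mathbb P_0$ uniform on the sphere of radius $\sqrt\kappa$. The largest gap over all profiles, measured as a ratio of signal-to-noise ratios, is at most polylogarithmic for $\kappa=1$. Under Assumption 2.1 it is at least polynomial for every $\kappa\ge2$.

For a doubly stochastic profile, the state evolution of [PKK] preserves constant overlap vectors and reduces to the homogeneous recursion. It cannot see the gap of Theorem 2.2. In our construction, PCA estimates each large block up to an orthogonal transformation. The hard task is to align the blocks, and detection remains easy.

The number of blocks in our profiles grows with $N$. We do not settle the hardness conjectured in [PKK] for sparse priors and a fixed number of blocks. We also do not know whether the factor $\log^4N$ can be replaced by a constant.

## 3. The hard profile

We prove Theorems 2.2 and 2.3 together, taking $w=1/2$ for the first and $w=w_N$ for the second.

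**Construction.** Define the constants
$$
p=\frac{2(\kappa-1)}{\kappa^2},\qquad \ell_0=\lceil14/p\rceil,\qquad D=36+8\ell_0,
$$
and the parameters
$$
b=\Big\lfloor\frac{\varepsilon\log_2N}{10(D+1)}\Big\rfloor,\qquad n=2^b,\qquad \ell=\ell_0b,
$$
$$
m=n^{15}16^\ell,\qquad \eta=\frac{n^5}{m},\qquad L=n^3m,\qquad d=\Big\lfloor\frac N{n^{D+1}}\Big\rfloor .
$$
Let $\mathbb F$ be the field with $n$ elements. Draw $v_{jk}\in\mathbb F$ independently and uniformly, for $j\in[m]$ and $k\in[\ell]$. This is the only randomness in $S$.

A block consisting of one index is a *pin*. Every other block is a *plate*. A *link of weight $\omega$* between blocks $P$ and $P'$ means that $S_{ii'}=\omega/(|P||P'|)$ on $P\times P'$. The profile has four components, and the plates in the first three have size $d$.

1. **Masters.** There is a plate $M_0$, and a plate $M_\alpha$ for each label $\alpha\in[\ell]\times\mathbb F$.
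2. **Chains.** For each $j\in[m]$ there are plates $P_{j,1},\dots,P_{j,2\ell}$, and we set $P_{j,0}=M_0$. For each $t\in[2\ell]$ there is a set of $\kappa-1$ pins, called the *hinge* $(j,t)$. Each of its pins is linked with weight $w$ to both $P_{j,t-1}$ and $P_{j,t}$.
3. **Wires.** A *wire* is a path of $L$ links of weight $n$ through $L-1$ new plates. For all $j\in[m]$ and $k\in[\ell]$, one wire joins $P_{j,2k-1}$ to $M_{(k,v_{jk})}$, and another joins $P_{j,2k}$ to $M_0$.
4. **Bulk.** The remaining indices are divided as evenly as possible into plates $B_1,\dots,B_n$. Each $P_{j,2\ell}$ is joined to each $B_h$ by a *weak link* of weight $\eta$.

Inside a plate $P$, set $S_{ii'}=\theta_P/|P|$, where
$$
\theta_P=1-|P|^{-1}\,(\text{total weight of the links at }P).
$$
All other entries of $S$ are zero.

For large $N$, both the number of blocks and the total weight of the links are at most $n^6m^2=n^D$. Also $n^{D+1}\le N^{\varepsilon/10}$ and $d\ge N^{1-\varepsilon/10}/2$. Hence at most $N/n$ indices lie outside the bulk, every plate has size at least $d$, and
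$$
1-n^D/d\le\theta_P\le1 .
$$
The rows of plates sum to one and the rows of pins sum to $2w$. All entries are at most $N^{-1+\varepsilon}$. The part of $S$ formed by the links has squared Frobenius norm at most $2n^{2D}/d=o(1)$, so $\|S\|_{op}\to1$. This proves the structural claims of both theorems.

The components have the following roles. The data inside a plate locate its vectors only up to a *frame* in $O(\kappa)$. A hinge carries information about the relative frame of two plates, but leaves one reflection undetermined. A wire transmits the determinant of a frame and forgets the rest. The frame at the end of a chain thus depends on the determinants of $\ell$ masters, and a weak link gives a faint observation of it. We now show that these observations can be generated from noisy parities.

**Changing the frames.** Draw $\tilde x_i\sim\mathbb P_0$ independently for all $i\in[N]$. Almost surely, the vectors of the hinge $(j,t)$ span a hyperplane. Let $\tau_{jt}$ be the reflection fixing it. These reflections are independent, with uniformly distributed normals.

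Fix $v$ and any $\sigma\in\{\pm1\}^{[\ell]\times\mathbb F}$, and abbreviate $\sigma_{jk}=\sigma_{(k,v_{jk})}$. Let $J_{\pm1}=\operatorname{diag}(1,\dots,1,\pm1)$. We assign a frame $g_P\in O(\kappa)$ to each plate.

- The plate $M_0$ and the bulk plates have frame $I$. The master $M_\alpha$ has frame $J_{\sigma_\alpha}$.
- Along chain $j$, let $g_{j,0}=I$. With $k=\lceil t/2\rceil$, the plate $P_{j,t}$ has frame
$$
g_{j,t}=\begin{cases}g_{j,t-1}&\text{if }\sigma_{jk}=1,\\ g_{j,t-1}\tau_{jt}&\text{if }\sigma_{jk}=-1.\end{cases}
$$
- The frames $g,g'$ at the two ends of a wire now have the same determinant. Write $g^{\mathsf T}g'=e^\Omega$, with $\Omega$ antisymmetric and $\|\Omega\|_{op}\le\pi$. The $t$-th plate of the wire has frame $ge^{t\Omega/L}$.

Define $X^\sigma$ by $x_i=g_P\tilde x_i$ for $i$ in a plate $P$, and by
$$
x_u=g_{j,t-1}\tilde x_u=g_{j,t}\tilde x_u
$$
for $u$ in the hinge $(j,t)$.

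**Lemma 3.1.** *For every fixed $(\sigma,v)$, the rows of $X^\sigma$ are independent with law $\mathbb P_0$. Moreover, $\langle x_i,x_{i'}\rangle=\langle\tilde x_i,\tilde x_{i'}\rangle$ inside every plate and on every link at a pin.*

*Proof.* Reveal the hinges in order along each chain. The frame $g_{j,t-1}$ depends only on earlier hinges. By orthogonal invariance, the new vectors $x_u$ are therefore conditionally independent with law $\mathbb P_0$. All frames are functions of the pins, so the same argument applies to the plates. The identities hold because, in each case, both vectors are transformed by the same orthogonal matrix. ∎

**The last frame has almost no low-degree part.** Put $g_j=g_{j,2\ell}$ and $U_{jk}=\tau_{j,2k-1}\tau_{j,2k}$. With products taken in increasing order of $k$,
$$
g_j=\prod_{k=1}^\ell\Big(\frac{I+U_{jk}}2+\sigma_{jk}\frac{I-U_{jk}}2\Big)=\sum_{A\subseteq[\ell]}\sigma_{j,A}\,C_{j,A}.\tag{3.1}
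$$
Here $\sigma_{j,A}=\prod_{k\in A}\sigma_{jk}$. The matrix $C_{j,A}$ is the ordered product with factor $(I-U_{jk})/2$ for $k\in A$ and factor $(I+U_{jk})/2$ otherwise. It does not depend on $\sigma$, and $\|C_{j,A}\|_{op}\le1$. Let $\bar g_j$ be the part of the sum (3.1) with $|A|\ge b$.

**Lemma 3.2.** *For every fixed $(\sigma,v)$, we have $\mathbb E\|g_j-\bar g_j\|_F^2\le\kappa n^{-9}$.*

*Proof.* Since $\mathbb E\tau_{jt}=(1-2/\kappa)I$, we have $\mathbb EU_{jk}=(1-2/\kappa)^2I$. For $T_\pm=(I\pm U_{jk})/2$, it follows that
$$
\mathbb E\,T_-T_-^{\mathsf T}=pI,\qquad \mathbb E\,T_+T_+^{\mathsf T}=(1-p)I,\qquad \mathbb E\,T_+T_-^{\mathsf T}=0 .
$$
Integrating out $k=\ell,\ell-1,\dots,1$ in turn gives
$$
\mathbb E\,C_{j,A}C_{j,A'}^{\mathsf T}=\mathbf 1_{A=A'}\,p^{|A|}(1-p)^{\ell-|A|}I .
$$
The expectation in the lemma is therefore $\kappa\,\mathbb P(\zeta<b)$, where $\zeta\sim\mathrm{Bin}(\ell,p)$. Finally,
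$$
\mathbb P(\zeta<b)\le2^b\,\mathbb E2^{-\zeta}=2^b(1-p/2)^\ell\le2^be^{-7b}\le n^{-9}.\qquad∎
$$

This lemma needs $p>0$, which is the condition $\kappa\ge2$.

**A weak observation needs only an unbiased estimate.**

**Lemma 3.3.** *Let $\xi$ be a random vector with $|\xi|\le\delta\le1/2$, and let $z$ be an independent standard Gaussian vector. The Kullback–Leibler divergence of the law of $\xi+z$ from that of $\mathbb E\xi+z$ is at most $16\delta^4$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $t=\langle\xi-\mathbb E\xi,\xi'-\mathbb E\xi\rangle$. The divergence is at most the $\chi^2$-divergence, which equals $\mathbb Ee^t-1$. We have $\mathbb Et=0$ and $|t|\le4\delta^2\le1$. The inequality $e^t\le1+t+t^2$ finishes the proof. ∎

**The reduction.** Let $r=b^2$, and identify $\mathbb F_2^r$ with $\mathbb F^b$ as a vector space over $\mathbb F_2$. Fix distinct $z_1,\dots,z_\ell\in\mathbb F$, and set
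$$
\phi_k(v)=(v,z_kv,\dots,z_k^{b-1}v).
$$
If $|A|\ge b$, the linear map $(v_k)_{k\le\ell}\mapsto\sum_{k\in A}\phi_k(v_k)$ is onto, by the Vandermonde determinant.

Given samples $(a_j,y_j)_{j\le m}$ and a value $\lambda\le n$, proceed as follows.

1. Draw $\tilde X$, and draw independent uniform subsets $A_j\subseteq[\ell]$.
2. If $|A_j|<b$, draw $v_j\in\mathbb F^\ell$ uniformly and set $\hat g_j=0$. Otherwise, draw $v_j$ uniformly among the solutions of $\sum_{k\in A_j}\phi_k(v_{jk})=a_j$, and set
$$\hat g_j=\beta^{-1}2^\ell\,y_j\,C_{j,A_j}.$$
3. Build $S$ from $v$. Generate $Y$ from $\tilde X$ by (1.1), except on the weak links. For $i\in P_{j,2\ell}$ and $i'$ in the bulk, use $\langle\hat g_j\tilde x_i,\tilde x_{i'}\rangle$ in place of the inner product.
4. Output $(S,\tilde X_{\rm bulk},Y)$, where $\tilde X_{\rm bulk}$ consists of the rows in the bulk.

The running time is polynomial in $N$. Define the *cut model* to be (1.1) with the entries of the weak links replaced by pure noise.

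**Lemma 3.4.** *On LPN samples, the output is within $o(1)$ in total variation of $(S,X_{\rm bulk},Y)$ in the model (1.1). On null samples, it is within $o(1)$ of the same triple in the cut model.*

*Proof.* Consider LPN samples with secret $s$, and define
$$
\sigma_{(k,v)}=(-1)^{\langle\phi_k(v),s\rangle}.
$$
Given $s$ and $A_j$, the vector $v_j$ is uniform, because $a_j$ is uniform and the map in step 2 is linear and onto. Thus $S$ has the correct law, and $s$, $v$ and $(A_j)$ are independent.

When $|A_j|\ge b$, we have $y_j=\sigma_{j,A_j}e_j$ with $e_j$ an independent sign of mean $\beta$. Given $(s,v,\tilde X)$, the matrices $\hat g_j$ are therefore independent, with
$$
\mathbb E[\hat g_j\mid s,v,\tilde X]=\bar g_j .\tag{3.2}
$$

Let $Y^0$ be generated by (1.1) from $X^\sigma$. By Lemma 3.1, and since bulk plates have frame $I$, the triple $(S,\tilde X_{\rm bulk},Y^0)$ has exactly the required law. Let $Y^1$ be generated as in step 3, with $\bar g_j$ in place of $\hat g_j$. We compare $Y^0$, $Y^1$ and $Y$ conditionally on $(s,v,\tilde X)$.

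The Gaussian arrays $Y^0$ and $Y^1$ have the same means outside the wires and the weak links. Two adjacent plates of a wire satisfy
$$
\|g_P^{\mathsf T}g_{P'}-I\|_F^2\le\kappa\pi^2/L^2 .
$$
The frames are independent of the vectors $\tilde x_i$ in the plates. Also $\mathbb E\langle C\tilde x_i,\tilde x_{i'}\rangle^2=\|C\|_F^2$ for a fixed matrix $C$ and $i\ne i'$. By Lemma 3.2, the expected divergence between $Y^0$ and $Y^1$ is at most
$$
\frac\lambda2\Big(2\ell mL\cdot n\cdot\frac{\kappa\pi^2}{L^2}+mn\cdot\eta\cdot\kappa n^{-9}\Big)\le\frac{\kappa\pi^2\ell}{n}+\frac{\kappa}{2n^2}=o(1).
$$

Next, let $\mathcal E$ be the event that $\sum_{i\in P}|\tilde x_i|^2\le2\kappa|P|$ for every plate $P$. It has probability $1-o(1)$. Let $\xi_j$ be the vector of signal terms that step 3 places on the weak links of chain $j$. On $\mathcal E$,
$$
|\xi_j|^2\le\lambda\,n\eta\,(2\kappa)^2\beta^{-2}4^\ell=O(n^{-8}4^{-\ell}).
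$$
By (3.2), Lemma 3.3 and independence across chains, the divergence of $Y$ from $Y^1$ is
$$
O(m\,n^{-16}16^{-\ell})=O(1/n).
$$
Pinsker's inequality proves the first claim.

On null samples, $v$ is again uniform. Given $(v,\tilde X)$, the $\hat g_j$ are independent with mean zero. The last estimate then compares $Y$ directly with the cut model. ∎

*Proof of part 3 of Theorems 2.2 and 2.3.* Take $c=\varepsilon/(20(D+1))$, so that $N^c\le n$ for large $N$. Let $\hat\Theta$ be efficient; we may assume that it is symmetric. Write $\Theta=XX^{\mathsf T}$. Let $\Theta^\circ$ keep the entries of $\Theta$ between distinct bulk plates and be zero elsewhere. With $0/0=0$, put
$$
\rho=\frac{\langle\hat\Theta,\Theta\rangle}{N\|\hat\Theta\|_F},\qquad\rho^\circ=\frac{\langle\hat\Theta,\Theta^\circ\rangle}{N\|\hat\Theta\|_F}.
$$
Since $\mathbb E\|\Theta-\Theta^\circ\|_F^2=o(N^2)$, we have $\rho-\rho^\circ\to0$ in probability.

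In the cut model, multiplying the signal on each bulk plate by an independent uniform sign leaves the joint law of $(S,X,Y)$ unchanged. Averaging over these signs and applying Cauchy–Schwarz in each block gives
$$
\mathbb E_{\rm signs}(\rho^\circ)^2\le4N^{-2}\max_{h\ne h'}\|\Theta_{B_hB_{h'}}\|_F^2 .
$$
The right side is $O(n^{-2})$ with probability $1-o(1)$. So $\rho^\circ\to0$ in probability in the cut model.

For fixed $\delta>0$, the test $|\rho^\circ|>\delta$ is efficiently computable from $(S,X_{\rm bulk},Y)$. Composed with the reduction, it is a circuit of size $N^{O(1)}=2^{O(\sqrt r)}$. Assumption 2.1 and Lemma 3.4 now show that $\rho^\circ\to0$, and hence $\rho\to0$, in probability in the model (1.1).

We have $\rho^2\le(\|X\|_F^2/N)^2$, which is uniformly integrable. Thus $\mathbb E\rho^2\to0$. Finally,
$$
N^{-2}\|\Theta-\hat\Theta\|_F^2\ge N^{-2}\|\Theta\|_F^2-\rho^2,
$$
and the expectation of the right side tends to $\kappa$. ∎

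## 4. The Bayes risk on the hard profile

We now construct an estimator, based on exhaustive search, that proves the upper bound in part 2. For $\lambda\le1$ the zero estimator suffices, so fix $\lambda>1$. The matching lower bound for the Gaussian prior is proved in Appendix B.

We condition on $v$ and assume that every label $(k,v)$ is used by at least $m/(2n)$ chains. By the Chernoff bound, this holds with probability $1-o(1)$. In this section $g_P$ and $\sigma$ are defined afresh from the PCA output.

**From PCA to synchronization.** For a plate $P$, let $V_P$ be the matrix of the top $\kappa$ orthonormal eigenvectors of $Y_{PP}$. Set
$$
K_P=|P|^{-1/2}X_P^{\mathsf T}V_P,
$$
and let $g_P\in O(\kappa)$ be the orthogonal factor in its polar decomposition.

**Lemma 4.1.** *With probability $1-o(1)$, $\|K_P-\sqrt\mu\,g_P\|_{op}=O(d^{-1/3})$ uniformly over all plates.*

The proof is in Appendix A.

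Summarize a link between plates by $V_P^{\mathsf T}Y_{PP'}V_{P'}$, and a link to a pin $u$ by $V_P^{\mathsf T}Y_{Pu}$. Given $X$ and the diagonal blocks of $Y$, these summaries are independent Gaussian arrays with identity covariance. For a link of weight $\omega$, their means are $\sqrt{\lambda\omega}\,K_P^{\mathsf T}K_{P'}$ and $\sqrt{\lambda\omega}\,K_P^{\mathsf T}x_u$ respectively.

On the event of Lemma 4.1, replacing every $K_P$ by $\sqrt\mu\,g_P$ costs an expected divergence of $O(n^Dd^{-2/3})=o(1)$. We may therefore assume that the summaries are
$$
\mu\sqrt{\lambda\omega}\;g_P^{\mathsf T}g_{P'}+\text{noise},\qquad\sqrt{w(\lambda-1)}\;g_P^{\mathsf T}x_u+\text{noise},\tag{4.1}
$$
with independent standard Gaussian noises. We condition on the signal and the diagonal block of every plate. This fixes the frames and leaves the pins independent with law $\mathbb P_0$.

**Reading the wires.** The summary of a wire link has a determinant of the same sign as $\det(g_P^{\mathsf T}g_{P'})$, unless its noise has norm at least $\mu\sqrt{\lambda n}$. That event has probability $e^{-\Omega(n)}$, and there are at most $n^D$ links. We may thus treat the relative determinant of the two ends of every wire as known.

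Define the unknown signs $\sigma_\alpha=\det(g_{M_0}^{\mathsf T}g_{M_\alpha})$, and write $g_{j,t}$ for the frame of $P_{j,t}$. With $k=\lceil t/2\rceil$,
$$
\det(g_{j,t-1}^{\mathsf T}g_{j,t})=\delta_{jt}\,\sigma_{(k,v_{jk})}
$$
for a known sign $\delta_{jt}$.

**Reading the hinges.** For a $\kappa\times(\kappa-1)$ matrix $Q$ of full rank, let $F(Q)\in SO(\kappa)$ be its Gram–Schmidt basis, completed to a positively oriented basis. For $g\in O(\kappa)$,
$$
F(gQ)=gF(Q)J_{\det g}.\tag{4.2}
$$

Let $\Xi$ have $\kappa-1$ independent columns of law $\mathbb P_0$. Let $Q_0$ and $Q_0'$ be obtained by adding independent standard Gaussian noises to $\sqrt{w(\lambda-1)}\,\Xi$. By (4.2), the law of $F(Q_0)J_{\pm1}F(Q_0')^{\mathsf T}$ is invariant under conjugation by $O(\kappa)$. Hence
$$
\mathbb E\,F(Q_0)J_{\pm1}F(Q_0')^{\mathsf T}=\gamma_\pm I
$$
for scalars $\gamma_\pm$.

As $w(\lambda-1)\to\infty$, both bases converge to $F(\Xi)$. Taking traces gives $\gamma_+\to1$ and $\gamma_-\to1-2/\kappa\ge0$. There is therefore $w_*=w_*(\mathbb P_0)$ such that $w(\lambda-1)\ge w_*$ implies
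$$
\gamma_+\ge2^{-1/(4\ell_0)},\qquad\varrho:=(\gamma_-/\gamma_+)^2\le1-1/\kappa .\tag{4.3}
$$
In particular, $\gamma_+^{4\ell}\ge1/n$. For Theorem 2.2, take $\lambda_*=1+2w_*$. For Theorem 2.3, condition (4.3) holds for every fixed $\lambda>1$ once $N$ is large.

Let $Q$ and $Q'$ be the summaries of the hinge $(j,t)$, as seen from $P_{j,t-1}$ and $P_{j,t}$. For a candidate $\sigma'\in\{\pm1\}^{[\ell]\times\mathbb F}$, define
$$
H_{jt}(\sigma')=F(Q)\,J_{\delta_{jt}\sigma'_{(k,v_{jk})}}\,F(Q')^{\mathsf T}.
$$
By (4.1) and (4.2), its mean is $\gamma_\pm\,g_{j,t-1}^{\mathsf T}g_{j,t}$. The plus sign occurs exactly when $\sigma'$ agrees with $\sigma$ at $(k,v_{jk})$.

The hinges are independent. The orthogonal matrix $H_j(\sigma')=H_{j,1}(\sigma')\cdots H_{j,2\ell}(\sigma')$ therefore satisfies
$$
\mathbb EH_j(\sigma')=\gamma_+^{2\ell}\,\varrho^{e_j(\sigma')}\,g_{M_0}^{\mathsf T}g_{j,2\ell},
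$$
where $e_j(\sigma')$ counts the labels of chain $j$ at which $\sigma'$ and $\sigma$ differ, and $0^0=1$.

**Aligning the bulk.** Let $T_{jh}$ be the summary of the weak link between $P_{j,2\ell}$ and $B_h$. Define
$$
G_h(\sigma')=\frac1{m\mu\sqrt{\lambda\eta}\,\gamma_+^{2\ell}}\sum_{j=1}^mH_j(\sigma')\,T_{jh}.
$$
Then
$$
\mathbb EG_h(\sigma')=\chi(\sigma')\,g_{M_0}^{\mathsf T}g_{B_h},\qquad\chi(\sigma')=\frac1m\sum_j\varrho^{e_j(\sigma')}.
$$
We have $\chi(\sigma)=1$. If $\sigma'\ne\sigma$, at least $m/(2n)$ chains contain a wrong label, so
$$
0\le\chi(\sigma')\le1-\frac1{2\kappa n}.\tag{4.4}
$$

The matrices $H_j(\sigma')T_{jh}$ are independent over $j$. Each of their entries is the sum of a standard Gaussian and a variable bounded by one. For a constant $c'>0$ depending on $\lambda$, an entry of $G_h(\sigma')$ therefore deviates from its mean by more than $t$ with probability at most
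$$
2\exp(-c'm\eta\gamma_+^{4\ell}t^2)\le2\exp(-c'n^4t^2).
$$
Take $t=n^{-5/4}$. There are $\kappa^2n2^{\ell n}$ entries in all, and $\ell=O(\log n)$. With probability $1-o(1)$, every one of them is within $n^{-5/4}$ of its mean.

On this event, (4.4) shows that the maximizer $\hat\sigma$ of $\|G_1(\sigma')\|_F$ is $\sigma$. Let $\hat G_h$ be an orthogonal matrix nearest to $G_h(\hat\sigma)$. Then $\hat G_h=g_{M_0}^{\mathsf T}g_{B_h}+o(1)$, uniformly in $h$.

Set $\hat X_{B_h}=\sqrt{\mu|B_h|}\,V_{B_h}\hat G_h^{\mathsf T}$, and set the other rows of $\hat X$ to zero. By Lemma 4.1, with errors tending to zero in probability,
$$
\frac{X^{\mathsf T}X}N=I+o(1),\qquad\frac{\hat X^{\mathsf T}\hat X}N=\mu I+o(1),\qquad\frac{X^{\mathsf T}\hat X}N=\mu\,g_{M_0}+o(1).
$$
It follows that
$$
N^{-2}\|XX^{\mathsf T}-\hat X\hat X^{\mathsf T}\|_F^2\to\kappa-2\kappa\mu^2+\kappa\mu^2
$$
in probability. Since $\|\hat X\|_F^2\le\kappa N$, the loss is uniformly integrable. The risk thus tends to $\kappa(1-\mu^2)$. ∎

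## 5. An algorithm adapted to an arbitrary profile in rank one

We prove Theorem 2.5. The algorithm repeatedly merges two groups of indices whose relative sign it can determine. When it can no longer merge, a percolation bound shows that the remaining relative signs are inaccessible at $\lambda=1$.

Set
$$
T=\log N,\qquad K=\Big\lceil\frac{2\log N}{\log\log N}\Big\rceil,\qquad H=2KT,\qquad\lambda'=10KH .
$$
For large $N$, we have $K\le T$ and $N^2\le T^K\le N^2\log N$.

**The quotient model.** Fix a partition of $[N]$ and a representative in each part. Let $\epsilon_A$ be the sign of the representative of a part $A$, and write $x_i=r_i\epsilon_A$ for $i\in A$. For distinct parts, put
$$
\bar S_{AB}=\sum_{i\in A,\,i'\in B}S_{ii'}.
$$
For a set $F$ of edges between parts, write $\bar S(F)=\prod_{e\in F}\bar S_e$. Let $W_k(A,B)$ be the sum of $\bar S(\gamma)$ over self-avoiding paths $\gamma$ from $A$ to $B$ with $k$ edges.

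We use the Gaussian case of [AB, Theorem 3.6]. Suppose that independent uniform signs are observed through $\sqrt{s_{AB}}\,\epsilon_A\epsilon_B+z_{AB}$, with independent standard Gaussians $z_{AB}$. Open each edge $e$ independently with probability $\mathbb E\tanh^2(s_e+\sqrt{s_e}\,z)$, where $z$ is standard Gaussian. Then $\mathbb E[\mathbb E[\epsilon_A\epsilon_B\mid\text{data}]^2]$ is at most the probability that $A$ and $B$ are joined by an open path. The opening probability is at most $\min(1,s_e+s_e^2)\le2s_e$.

**Lemma 5.1.** *Suppose that $W_k(A,B)<T^{-k}$ for all distinct parts $A,B$ and all $1\le k\le K$. Then $R_{ii'}(S)\le3/T$ whenever $i$ and $i'$ lie in different parts.*

*Proof.* Revealing all the $r_i$ can only increase $R_{ii'}$. Given them, the $\epsilon_A$ are independent and uniform. The observation at $\lambda=1$ is then equivalent to the model above with $s=\bar S$.

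An open self-avoiding path from $A$ to $B$ either has at most $K$ edges, or begins with an open path of $K$ edges from $A$. Hence
$$
R_{ii'}(S)\le\sum_{k=1}^K(2/T)^k+N(2/T)^K\le\frac2{T-2}+\frac{2^K}N\le\frac3T .\qquad∎
$$

**Minimal networks.** A *network* of depth $k$ from $A$ to $B$ is a sequence of pairwise disjoint sets of parts
$$
\mathcal L_0=\{A\},\ \mathcal L_1,\ \dots,\ \mathcal L_{k-1},\ \mathcal L_k=\{B\}.
$$
Its paths visit these layers in order. Its weight $W=\sum_\gamma\bar S(\gamma)$ is computed by matrix multiplication. The network is *heavy* if $W\ge H^{-k}$.

A *subnetwork* is obtained by choosing two parts in different layers and keeping the layers between them. A heavy network is *minimal* if it has no heavy subnetwork of smaller depth. From any heavy network we reach a minimal one in polynomial time, by repeatedly passing to such a subnetwork.

**Lemma 5.2.** *Suppose that $W_k(A,B)\ge T^{-k}$ for some $k\le K$. Assign the other parts independently and uniformly to the $k-1$ intermediate layers. The resulting network is heavy with probability at least $N^{-3}$.*

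*Proof.* For $k=1$ the network is a single edge, and it is heavy. For $k\ge2$, each self-avoiding path survives with probability $(k-1)^{-(k-1)}\ge K^{-k}$. Thus $0\le W\le W_k(A,B)$ and $\mathbb EW\ge K^{-k}W_k(A,B)$. It follows that
$$
W\ge\tfrac12K^{-k}W_k(A,B)\ge H^{-k}
$$
with probability at least $\frac12K^{-k}\ge N^{-3}$. ∎

For an observation $Y$ at signal-to-noise ratio $\lambda'$, define
$$
U_{AB}=\frac1{\sqrt{\lambda'}}\sum_{i\in A,\,i'\in B}\sqrt{S_{ii'}}\,r_ir_{i'}Y_{ii'} .
$$
Given $x$, these variables are independent, with mean $\bar S_{AB}\epsilon_A\epsilon_B$ and variance $\bar S_{AB}/\lambda'$.

**Lemma 5.3.** *For a minimal network from $A$ to $B$ of depth $k\le K$, let $\Phi=\sum_\gamma\prod_{e\in\gamma}U_e$. Then $\operatorname{sign}\Phi=\epsilon_A\epsilon_B$ with probability at least $8/9$.*

*Proof.* The signs telescope along each path, so we may assume that they all equal one. Then $\mathbb E\Phi=W$. For a set of edges $F$, let
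$$
a_F=\sum_{\gamma\supseteq F}\bar S(\gamma\setminus F).
$$
Expanding $\Phi$ in the centered variables gives
$$
\operatorname{Var}\Phi=\sum_{F\ne\emptyset}(\lambda')^{-|F|}\,\bar S(F)\,a_F^2 .
$$

If $F\ne\emptyset$ lies on some path, then $a_F$ is the product of the weights of the subnetworks that fill the gaps left by $F$. Each has depth less than $k$, and their depths sum to $k-|F|$. Minimality gives
$$
a_F\le H^{-(k-|F|)}\le WH^{|F|}.
$$
Applying this bound to one of the two factors $a_F$,
$$
\operatorname{Var}\Phi\le W\sum_\gamma\bar S(\gamma)\sum_{\emptyset\ne F\subseteq\gamma}(H/\lambda')^{|F|}=W^2\big((1+H/\lambda')^k-1\big)\le\frac{W^2}9 .
$$
Chebyshev's inequality concludes the proof. ∎

*Proof of Theorem 2.5.* Let $q=\lceil10\log N\rceil$. For large $N$ we have $q\lambda'\le\log^4N$. We can therefore turn the data into $q$ conditionally independent observations at signal-to-noise ratio $\lambda'$. To do so, add noise to reach the ratio $q\lambda'$. Then append $q-1$ independent standard Gaussians to each entry, and apply an orthogonal matrix whose first column is constant.

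Start from the partition into singletons, and repeat the following round.

1. For each pair of distinct parts and each $k\le K$, draw $N^4$ random networks as in Lemma 5.2. If none is heavy, stop.
2. Otherwise find a minimal network, with endpoints $A$ and $B$.
3. Compute $\Phi$ on each of the $q$ copies by matrix multiplication, using the current estimates of the $r_i$. Take the majority sign as the estimate of $\epsilon_A\epsilon_B$.
4. Merge $A$ and $B$, and update the relative signs.

Return the final partition, with the estimated $r_i$ as $\hat x_i$. There are at most $N$ rounds, each taking polynomial time.

The partitions and networks depend only on $S$ and the internal randomness. Condition on them, and consider the tests of step 3 computed with the *true* $r_i$. By Lemma 5.3 and Hoeffding's inequality, each fails with probability at most
$$
\exp\big(-2q(7/18)^2\big)\le N^{-3}.
$$
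If none of them fails, induction shows that the algorithm performs exactly these tests. No independence between rounds is needed. Hence claim 1 fails with probability at most $N^{-2}$.

By Lemma 5.2, the algorithm stops at a partition violating the hypothesis of Lemma 5.1 with probability at most $Ne^{-N}$. This proves claim 2.

When both claims hold, the loss is the fraction of pairs lying in different parts. This fraction is at most
$$
N^{-2}\sum_{i,i'}\big(1-R_{ii'}(S)\big)+\frac3T=\mathrm{MMSE}(S,1)+\frac3T .
$$
The loss never exceeds $4$, so the risk bound follows. ∎

## Appendix A. Proof of Lemma 4.1

Fix a plate $P$. Write
$$
|P|^{-1/2}Y_{PP}=\theta UU^{\mathsf T}+W,\qquad U=|P|^{-1/2}X_P,\qquad\theta=\sqrt{\lambda\theta_P}=\sqrt\lambda+O(d^{-1/3}),
$$
where $W$ is a normalized GOE matrix independent of $U$.

Let $\Gamma$ be the circle with center $z_0=\sqrt\lambda+1/\sqrt\lambda$ and radius $(z_0-2)/2$. Let $\mathfrak m(z)=\int(z-t)^{-1}\rho_{\rm sc}(dt)$, where $\rho_{\rm sc}$ is the semicircle law, so that $z=\mathfrak m+1/\mathfrak m$. With probability at least $1-d^{-2}$, the following three statements hold:

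- $U^{\mathsf T}U=I+O(d^{-1/3})$, by Bernstein's inequality.
- $\|W\|_{op}\le2+(z_0-2)/4$, by concentration of the GOE norm.
- $G(z):=U^{\mathsf T}(z-W)^{-1}U=\mathfrak m(z)I+O(d^{-1/3})$, uniformly on $\Gamma$.

The third is the isotropic semicircle law outside the spectrum [KY, Theorem 2.3 and Remark 2.4], applied conditionally on $U$. For fixed unit vectors, that result bounds the error on $\Gamma$ by $|P|^{-1/2+o(1)}$, except with probability smaller than every power of $|P|^{-1}$.

The function $1-\sqrt\lambda\,\mathfrak m(z)$ vanishes only at $z_0$. So $I-\theta G(z)$ has a bounded inverse on $\Gamma$, and the Woodbury identity gives
$$
U^{\mathsf T}(z-W-\theta UU^{\mathsf T})^{-1}U=G(I-\theta G)^{-1}=\frac{\mathfrak m(z)}{1-\sqrt\lambda\,\mathfrak m(z)}\,I+O(d^{-1/3}).
$$
Since $\mathfrak m(z_0)=\lambda^{-1/2}$ and $\mathfrak m'(z_0)=1/(1-\lambda)$, the scalar function has residue $\mu$ at $z_0$. The spectral projector $\Pi$ onto the eigenvalues inside $\Gamma$ thus satisfies
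$$
U^{\mathsf T}\Pi U=\mu I+O(d^{-1/3}).
$$
In particular, $\Pi$ has rank at least $\kappa$. By interlacing, at most $\kappa$ eigenvalues exceed $\|W\|_{op}$. Hence $\Pi=V_PV_P^{\mathsf T}$, and $K_PK_P^{\mathsf T}=\mu I+O(d^{-1/3})$.

The polar decomposition $K_P=(K_PK_P^{\mathsf T})^{1/2}g_P$ gives the estimate. A union bound over the at most $n^D\le d$ plates finishes the proof. ∎

## Appendix B. Comparison with the homogeneous model

Let the prior be Gaussian and fix $\lambda>0$. We show that $\liminf\mathrm{MMSE}(S,\lambda)\ge\kappa(1-\mu^2)$, for every realization of $v$.

We first treat one bulk plate $B$. Reveal all rows of $X$ outside $B$, and raise $\theta_B$ to one. Both changes can only help. The information about $X_B$ then has two parts, which are independent given $X_B$.

The first part is the off-diagonal homogeneous observation $Y(t)$ of size $|B|$, at signal-to-noise ratio $t=\lambda$. The second, denoted $\mathcal S$, consists of the outside rows, the weak links at $B$ and the diagonal entries. The capacity bound for Gaussian channels gives
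$$
I(X_B;\mathcal S)=O(m\eta+1)=O(n^5)=o(|B|).
$$
So $f_N(t)=|B|^{-1}I(X_B;Y(t),\mathcal S)$ has the same limit as without $\mathcal S$. By the finite-rank formula of [LM], specialized to the Gaussian prior, this limit is
$$
f(t)=\kappa\min_{u\ge0}\Big\{\frac t4(1-u)^2+\frac12\log(1+tu)\Big\}.
$$
The minimizer is $u=(1-1/t)_+$, and $f$ is differentiable with $f'(\lambda)=\kappa(1-\mu^2)/4$.

By the I-MMSE relation [GSV], $f_N$ is concave, and $4f_N'(t)$ is the normalized MMSE of $X_BX_B^{\mathsf T}$ up to $o(1)$. Concavity gives $f_N'(\lambda)\to f'(\lambda)$. In the original model, therefore,
$$
\mathbb E\big\|\mathbb E[X_BX_B^{\mathsf T}\mid Y]\big\|_F^2\le(\kappa\mu^2+o(1))\,|B|^2.\tag{B.1}
$$
This bound is uniform over bulk plates, since the comparison experiment depends only on $|B|$, which takes at most two values.

Let $X'$ be a sample from the posterior. The left side of (B.1) equals $\mathbb E\|X_B^{\mathsf T}X'_B\|_F^2$. Split $X^{\mathsf T}X'$ into the contributions of the bulk plates and of the $o(N)$ other rows. Minkowski's inequality gives
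$$
\big(\mathbb E\|X^{\mathsf T}X'\|_F^2\big)^{1/2}\le(\sqrt\kappa\,\mu+o(1))N .
$$
Since $\mathrm{MMSE}(S,\lambda)=\kappa+o(1)-N^{-2}\mathbb E\|X^{\mathsf T}X'\|_F^2$, the claim follows. This completes the proofs of Theorems 2.2 and 2.3. ∎
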